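# Bidding Games with Rewards: Undecidable Thresholds and Two Ways Around Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a discrete poorman bidding game with rewards (DPBGr), two players bid whole coins for the right to move a token, the winning bid goes to the bank, and vertices pay rewards to the players. Pinkas recently stated that the threshold problem for reachability DPBGr is in EXP. We show that this statement is false: the problem is RE-complete, both when all ties go to the safety player and when all ties go to the reachability player. Even with rewards in $\{0,1\}$, no algorithm approximates thresholds within a fixed additive error and multiplicative factor.

For the same tie-breaking rules we then prove two replacements for the EXP bound. The first is exact. It applies when every non-target vertex has a path to a vertex cut off from the target, and every relevant cycle contains a vertex whose continuous optimal bid is at least a given fraction of the opponent's budget. The second applies to every game, but grants the reachability player an extra coin once every $N$ rounds, with $N$ given in binary.

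## 1 Introduction

In a bidding game, two players move a token along a directed graph, and an auction decides who makes each move. Under *poorman* bidding the winner of the auction pays the bank [7]. Under *discrete* bidding all bids are integers [2]. As in [10], we call the player who wants to reach a target vertex *Roxy*, and her opponent *Sam*. The *threshold* $th_v(y)$ is the least budget with which Roxy wins from $v$ when Sam holds $y$ coins.

Without rewards, budgets never increase, so a threshold is found by solving a finite game. Pinkas [10] introduced DPBGr, in which vertices replenish the budgets and a play may visit infinitely many configurations. The main theorem of [10] states that thresholds can nevertheless be computed in exponential time. Its argument is that large budgets make the game resemble a continuous one, where only a player's share of the total budget matters. Loops that do not improve Roxy's share are therefore discarded.

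A small example shows what shares fail to capture.

**Example 1.1 (Equal shares, different winners).** Let ties go to Sam, and suppose Roxy must win two auctions before Sam wins two. With budgets $x$ and $y$, she succeeds exactly when $\lfloor x/2\rfloor>\lfloor y/2\rfloor$ (Claim 4.1). Now let both players start with $m$ coins, and give Roxy a reward of 2 and Sam a reward of 1 before the auctions. Roxy wins exactly when $m$ is even. Thus a loop that hands one coin to each player preserves their shares and changes the winner, however large $m$ is.

Such *race games* were solved by Avni, Meggendorfer, Sadhukhan, Tkadlec and Žikelić [2]. They also showed that, on acyclic graphs without rewards, discrete thresholds stay within an additive constant of the continuous ones. Replenished budgets appear in the *bidding games with charging* of Avni, Goharshady, Henzinger and Mallik [1]. There, bids are continuous and budgets are normalized in every round, and the poorman reachability problem is in PSPACE. To our knowledge, [10] gives the only previous complexity bound for the threshold problem of DPBGr.

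In this work we determine the exact complexity of that problem. All results hold both when Sam wins all ties, as in the examples of [10], and when Roxy wins all ties, as in [2]. Call a vertex *dead* if it has no path to the target. Call a game *proper* if every non-target vertex has a path to a dead vertex.

- **The threshold problem is RE-complete** (Theorem 4.7). For every $w$, it is undecidable to tell $th_v(0)=0$ from $th_v(0)>w$, even in proper games with rewards in $\{0,1\}$. This refutes the main theorem of [10].
- **Proper games without flat cycles are decidable** (Theorem 5.1). A vertex is *flat* if its continuous optimal bid is zero, and we disregard cycles at the target and among dead vertices. The running time is exponential if a lower bound on the relevant bids is supplied in binary. In our undecidable instances, all flat cycles pass through a single vertex.
- **Every game can be solved in exponential time up to a slow extra income** (Theorem 5.2). We compute a budget that is at most the threshold and that suffices for Roxy if she receives one extra coin every $N$ rounds.
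- **For each fixed proper game, the threshold function is computable** (Theorem 5.3). By the first result, its program cannot be obtained effectively from the game.

## 2 Preliminaries

**Games.** A reachability DPBGr $\mathcal G$ consists of a finite directed graph $(V,E)$ in which every vertex has a successor, a target $t$ whose only edge is a self-loop, and reward functions $r_r,r_s:V\to\mathbb N$. The indices $r$ and $s$ stand for Roxy and Sam. We write $n=|V|\ge2$ and let $R\ge1$ be an integer upper bound on all rewards. A vertex is *live* if it is not dead.

**Bidding rounds.** A configuration $(v,x,y)$ lists the current vertex, Roxy's budget and Sam's budget. Each player simultaneously names a successor of $v$ and a bid in $\mathbb N$ that does not exceed their budget. Player $\iota$ wins the round if their bid is at least the opponent's bid plus $e_\iota$, where
$$(e_r,e_s)=(1,0)\text{ if Sam wins ties},\qquad (e_r,e_s)=(0,1)\text{ if Roxy wins ties}.$$
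In both cases $e_r+e_s=1$. The winner pays their bid to the bank and moves the token. Both players then collect the rewards of the new vertex.

**Winning, thresholds.** Strategies are pure and may depend on the history. Roxy *wins* from a configuration if she can force a visit to $t$, and Sam *wins* if he can prevent one. A player can ignore extra coins, so having them never hurts. The threshold $th_v(y)$ is the least $x$ such that Roxy wins from $(v,x,y)$. It is $\infty$ for dead $v$.

**Problem 2.1 (Threshold problem).** Given $\mathcal G$, $v$, $y$ and $x$, with numbers in binary, decide whether $x\ge th_v(y)$.

**Observation 2.2.** Whether Roxy wins from $(v,x,y)$ within $H$ rounds is decidable in time polynomial in $n,R,x,y,H$. If she wins, then she wins within some finite number of rounds. Hence the threshold problem is in RE.

*Proof.* Each budget grows by at most $RH$ in $H$ rounds, so backward induction gives the first statement. The plays of a winning strategy, cut off at $t$, form a finitely branching tree with no infinite branch. By König's lemma this tree is finite. ∎

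## 3 Surplus strategies

In this section we show that a player who is far enough above the continuous threshold wins, despite rewards and rounding. Both the reduction and the algorithms rely on this.

**Definition 3.1 (Ratio function).** A *ratio function* is a map $Th:V\to[0,1]$ that is $1$ on dead vertices, is $0$ on vertices with no path to a dead vertex, and satisfies
$$Th(v)=\frac{Th(v^+)}{1+Th(v^+)-Th(v^-)}\tag{1}$$
for all $v$. Here $v^-$ and $v^+$ are successors of $v$ of least and greatest value. A vertex is *flat* if $Th(v^-)=Th(v^+)$.

Equation (1) describes the threshold ratios of continuous poorman games [7], but we use only the equation itself. A ratio function exists by Brouwer's theorem. Indeed, the right-hand side is continuous and lies in $[0,1]$, and it preserves the prescribed values because both prescribed sets are closed under successors.

**Notation.** Roxy's *goal* is $F_r=\{t\}$, and Sam's goal $F_s$ is the set of dead vertices. Put $\rho_r=Th$, $\rho_s=1-Th$ and $\theta_\iota=\rho_\iota/(1-\rho_\iota)\in[0,\infty]$, so that $\theta_s=1/\theta_r$. When $\theta_\iota(v)<\infty$, put
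$$\beta_\iota(v)=\theta_\iota(v)-\theta_\iota(v^-),$$
where $v^\pm$ now refer to $\theta_\iota$. In the continuous game, $\iota$ bids the fraction $\beta_\iota(v)$ of the opponent's budget. Unless stated otherwise, $\theta$ and $\beta$ mean $\theta_r$ and $\beta_r$.

**Claim 3.2.** If $v$ has no path to $F_\iota$, then $\theta_\iota(v)=\infty$. Otherwise:

1. $\theta_\iota(v)\le n-1$.
2. $0\le\beta_\iota(v)\le1$, and $\beta_\iota(v)=0$ exactly when $v$ is flat.
3. If $\theta_\iota(v^+)=\infty$ then $\beta_\iota(v)=1$. If not, then $\theta_\iota(v^+)(1-\beta_\iota(v))=\theta_\iota(v)$.
4. Some simple path from $v$ to $F_\iota$ always moves to a successor of least $\theta_\iota$.

The proof is in Appendix A.

**Claim 3.3 (A surplus wins).** Let $0\le\delta\le1$ and $0<\gamma\le1$ satisfy $\theta_\iota(u)+\delta\ge\gamma$ for all $u\notin F_\iota$. Put $C(\gamma)=nR(3/\gamma)^n$. Suppose the token is at $v$ with $\theta_\iota(v)<\infty$, player $\iota$ holds $x$ coins, the opponent holds $y$ coins, and
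$$x\ge(\theta_\iota(v)+\delta)\,y+C(\gamma).$$
Then $\iota$ can force a visit to $F_\iota$ within $n(y+1)$ rounds.

*Proof sketch.* We adapt the slush-fund strategy of [7], which is also used in [10]. The player tries to follow the path of Claim 3.2(4), overbidding by geometrically growing amounts. An opponent who interrupts must pay enough to restore the surplus, and pays more than he has collected in rewards during the attempt. So there are at most $y$ interruptions. The full proof is in Appendix A. ∎

**Corollary 3.4.** Put $C=C(1/n)=nR(3n)^n$, and let $v$ be live.

- (a) If $\theta(v)>0$ and $y\ge x/\theta(v)+C$, then Sam wins from $(v,x,y)$. Consequently, whenever Roxy wins from $(v,x,y)$, we have $x\ge\theta(v)y-nC$.
- (b) If $0<\delta\le1$ and $x\ge(\theta(v)+\delta)y+C(\delta)$, then Roxy wins within $n(y+1)$ rounds.
- (c) If $\mathcal G$ is proper and $x\ge\theta(v)y+C$, then Roxy wins within $n(y+1)$ rounds.

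*Proof.* By Claim 3.2(1), $\theta_s\ge1/n$ on live vertices. In a proper game it likewise gives $\theta_r\ge1/n$ outside $t$. Apply Claim 3.3 with $\delta=0$ and $\gamma=1/n$ for (a) and (c), and with $\gamma=\delta$ for (b). ∎

By (a) and (b), $th_v(y)/y\to\theta(v)$ for live $v$. In particular, the ratio function is unique.

## 4 Undecidability of DPBGr

We encode an integer $m$ by budgets close to $(am,cm)$, where $a$ and $c$ are stored in the vertex. One may picture Roxy holding $a$ chips and Sam holding $c$ chips, each worth $m$ coins. Winning a round costs one chip. Dividing $m$ by $p$ requires no payment, since we simply regard each chip as $p$ smaller chips. An initial loop with rewards lets Roxy choose $m$.

**Notation (Edge rewards).** An *edge with reward* $(i,j)$ abbreviates a path through $\max(i,j)$ new vertices. Each has a single successor and rewards in $\{0,1\}$, and together they pay $i$ to Roxy and $j$ to Sam. Edges have reward $(0,0)$ unless we say otherwise, and no other vertex pays a reward.

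The player whose strategy we describe always bids $0$ at a vertex with a single successor. That player pays nothing there, and a payment by the opponent preserves all the inequalities below. We therefore treat these paths as single edges.

### Races

Let $d$ be a vertex whose only edge is a self-loop. For $a,c\ge1$, the *race vertex* $[a,c]$ has successors $[a-1,c]$ and $[a,c-1]$, where $[0,c]=t$ and $[a,0]=d$. When Roxy wins ties, the next claim is [2, Theorem 13].

**Claim 4.1.** Roxy wins from $([a,c],x,y)$ if $\lfloor x/a\rfloor\ge\lfloor y/c\rfloor+e_r$. Otherwise Sam wins.

*Proof.* In the first case, Roxy always bids $\lfloor x/a\rfloor$ to decrease the first coordinate, which she can afford $a$ times. Each round that Sam wins costs him at least $\lfloor x/a\rfloor+e_s\ge\lfloor y/c\rfloor+1$. So he wins fewer than $c$ rounds, and the token reaches $t$. In the other case $\lfloor y/c\rfloor\ge\lfloor x/a\rfloor+e_s$, and the roles are exchanged. ∎

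Let $\mathrm{Cmp}(a,c;i,j)$ be a vertex with a single edge, which leads to $[a,c]$ and has reward $(i,\,j+e_sc)$. By Claim 4.1, Roxy wins from this vertex if
$$\Big\lfloor\frac{x+i}{a}\Big\rfloor>\Big\lfloor\frac{y+j}{c}\Big\rfloor,\tag{2}$$
and Sam wins otherwise.

### Division programs

**Definition 4.2 (Division program).** A *division program* has finitely many *predicates* on positive integers $m$, and finitely many *rules*. A rule has a predicate as its *head*, and a nonempty finite set of *premises*. A premise has one of two forms, with a constant $p\ge2$:

- a *test* "$p\mid m$" or "$p\nmid m$";
- a *call* "$\sigma(m/p)$", where $\sigma$ is a predicate.

A rule containing a call with divisor $p$ also contains the test $p\mid m$. Every predicate is the head of some rule.

Truth is defined by induction on $m$. Tests have their usual meaning. A call is true at $m$ if $p\mid m$ and $\sigma$ is true at $m/p$. A rule is true if all its premises are true, and a predicate is true if some rule with that head is true.

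**Claim 4.3.** From a Turing machine $\mathcal T$ one can compute a division program whose calls use only the divisors $2,6,18$, and which has a predicate $\mathsf{Halt}$ with the following properties. Its truth at $m$ depends only on the exponents of 2 and 3 in $m$. It is true at some $m$ if and only if $\mathcal T$ halts on the empty input.

The proof, in Appendix A, combines two classical ideas. One is the prime-power encoding of counters [9]. The other is the backward verification of a computation table by alternation [3], used for a similar emptiness problem in [4].

### The core game

Fix such a program and $w\in\mathbb N$, and put $M=w+2$. Let $q$ range over predicates, rules and premises. Define $\mathrm{next}(q)$ to be the set of rules with head $q$ if $q$ is a predicate, the set of premises of $q$ if $q$ is a rule, and $\{q\}$ if $q$ is a premise.

The main vertices are tuples $(q,k,a,c)$ with $0\le k\le w$. The component $k$ bounds the number of spare coins that Roxy may still hold. There are three kinds of main vertex. For the first two kinds, we label each outgoing edge as an *$r$-edge* or an *$s$-edge*. The labels serve only the analysis, and the winner of a round may take any edge.

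1. **Roxy has priority** if $q$ is a predicate, or if $q$ is a premise and $a>c=M$.
   - For each $q'\in\mathrm{next}(q)$, an $r$-edge with reward $(e_r,0)$ leads to $(q',k,a-1,c)$.
   - An $s$-edge leads to $\mathrm{Cmp}(a,c-1;0,0)$.
2. **Sam has priority** if $q$ is a rule, or if $q$ is a premise and $c>M$.
   - For each $q'\in\mathrm{next}(q)$, an $s$-edge with reward $(0,e_s)$ leads to $(q',k,a,c-1)$.
   - An $r$-edge leads to $(q,k-1,a-1,c)$ if $k>0$, and to $\mathrm{Cmp}(a-1,c;a-1,0)$ if $k=0$.
3. **The premise is resolved** if $q$ is a premise and $a=c=M$. There is a single edge, which leads to:
   - $(\sigma,k,pM,pM)$ for the call $\sigma(m/p)$;
   - $\mathrm{Cmp}(pM,pM;\,pM,\,(p-1)M)$ for the test $p\mid m$;
   - $\mathrm{Cmp}(pM,pM;\,(p-1)M,\,0)$ for the test $p\nmid m$.

The *core* consists of all vertices reachable from the *entry* $(\mathsf{Halt},w,2M,2M)$.

**Observation 4.4.** Every main vertex of the core has $M\le a,c\le18M$ and is of one of the three kinds. In particular, the core is finite.

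*Proof.* At a predicate, $2M\le a=c\le18M$. From there, $c$ is decreased only while $c>M$. Until $c$ reaches $M$, the component $a$ is decreased once at the predicate and at most $w$ times together with $k$. This leaves $a\ge2M-1-w>M$. Afterwards $a$ is decreased only while $a>M$. ∎

**Observation 4.5.** The core is a proper game, and $\theta=a/c$ at $(q,k,a,c)$, at $[a,c]$ and at $\mathrm{Cmp}(a,c;i,j)$.

*Proof.* Every vertex other than $t$ and $d$ has a path to a race vertex, and hence to both $t$ and $d$. Assign $Th=a/(a+c)$ to the listed vertices, $0$ to $t$ and $1$ to $d$. Give the new vertices on an edge the value of its endpoint.

A vertex with a single successor then has the value of that successor, so (1) holds there. At every other vertex, the least and greatest successor values are $\frac{a-1}{a+c-1}$ and $\frac{a}{a+c-1}$. The right-hand side of (1) is then $\frac a{a+c}$, as required. ∎

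For the rest of this section, $C$ is the constant of Corollary 3.4 *for the core*. Let $K$ be a power of 5 with $K\ge\max(C,w)$. We say that $q$ *fails* at $m$ if it is false at $m$ and, in case $q$ is a call with divisor $p$, also $p\mid m$. A false rule has a failing premise: take a false test if there is one, and a false call otherwise.

**Claim 4.6 (The core evaluates the program).** Let $m$ be a positive multiple of $K$. Consider a main vertex $(q,k,a,c)$ of the core, with budgets $x,y$.

- (A) If $q$ is true at $m$, $x\ge am$ and $y\le cm$, then Roxy wins.
- (B) If $q$ fails at $m$, $x\le am+k$ and $y\ge cm$, then Sam wins.

*Proof.* We use lexicographic induction on $(m,a+c)$. Write $x',y'$ for the budgets after the next edge.

*Resolved premises.* Suppose $q$ is a call $\sigma(m/p)$. In both (A) and (B) we have $p\mid m$. Since $p$ is coprime to 5, $m/p$ is a multiple of $K$. As $Mm=(pM)(m/p)$, the induction hypothesis applies to $(\sigma,k,pM,pM)$ and $m/p$.

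Suppose $q$ is a test, and put $X=\lfloor x/M\rfloor$ and $Y=\lfloor y/M\rfloor$. For the two tests, (2) reads respectively
$$\Big\lfloor\frac{X+p}{p}\Big\rfloor>\Big\lfloor\frac{Y+p-1}{p}\Big\rfloor\qquad\text{and}\qquad\Big\lfloor\frac{X+p-1}{p}\Big\rfloor>\Big\lfloor\frac Yp\Big\rfloor .$$
At $X=Y=m$, these say $p\mid m$ and $p\nmid m$. In (A) we have $X\ge m\ge Y$, so (2) holds. In (B) we have $X\le m\le Y$ because $k<M$, so (2) does not hold.

At the remaining vertices, the player whose strategy we describe bids $m+e_\iota$ when they have priority, and $m$ otherwise. This is affordable because $a,c\ge2$.

*Proof of (A).* Suppose first that Sam wins the round and takes an $r$-edge. Its endpoint has $\theta=(a-1)/c$, and $x'\ge am$, $y'\le cm$. Hence $x'-\theta y'\ge m\ge C$, and Roxy wins by Corollary 3.4(c). Four cases remain.

- *Roxy has priority and wins the round.* She takes the $r$-edge of a true $q'$. Its reward refunds $e_r$, so $x'\ge(a-1)m$ and $y'\le cm$. Induction applies.
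- *Roxy has priority, and Sam wins and takes the $s$-edge.* He pays at least $m+e_r+e_s=m+1$. Thus $\lfloor x'/a\rfloor\ge m>\lfloor y'/(c-1)\rfloor$, and (2) holds.
- *Sam has priority, wins and takes an $s$-edge.* He pays at least $m+e_s$ and is refunded $e_s$, so $y'\le(c-1)m$ and $x'\ge am$. Every $q'\in\mathrm{next}(q)$ is true, so induction applies.
- *Sam has priority and Roxy wins the round.* She takes the $r$-edge, with $x'\ge(a-1)m$ and $y'\le cm$. If $k>0$, induction applies. If $k=0$, then $\lfloor x'/(a-1)\rfloor+1>m\ge\lfloor y'/c\rfloor$, and (2) holds.

*Proof of (B).* Suppose first that Roxy wins the round and takes an $s$-edge. She pays at least $m\ge k$, so $x'\le am$ and $y'\ge cm$. The endpoint has $\theta=a/(c-1)$. Hence $y'-x'/\theta\ge m\ge C$, and Sam wins by Corollary 3.4(a). Again four cases remain.

- *Sam has priority and wins the round.* He takes the $s$-edge of a failing $q'$. Then $y'\ge(c-1)m$ and $x'\le am+k$, and induction applies.
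- *Sam has priority, and Roxy wins and takes the $r$-edge.* She pays at least $m+1$, so $x'\le(a-1)m+k-1$ and $y'\ge cm$. If $k>0$, induction applies. If $k=0$, then $\lfloor x'/(a-1)\rfloor+1\le m\le\lfloor y'/c\rfloor$, and (2) does not hold.
- *Roxy has priority, wins and takes an $r$-edge.* She pays at least $m+e_r$ and is refunded $e_r$, so $x'\le(a-1)m+k$ and $y'\ge cm$. Every $q'\in\mathrm{next}(q)$ fails, so induction applies.
- *Roxy has priority and Sam wins the round.* He takes the $s$-edge. Since $k<a$, we get $\lfloor x'/a\rfloor\le m\le\lfloor y'/(c-1)\rfloor$, and (2) does not hold. ∎

### Letting Roxy choose the number

**Theorem 4.7.** Fix either tie-breaking rule. From a Turing machine $\mathcal T$ and $w\in\mathbb N$, one can compute a proper DPBGr with rewards in $\{0,1\}$ and a vertex $v_0$ such that:

- if $\mathcal T$ halts on the empty input, then $th_{v_0}(0)=0$;
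- otherwise, $th_{v_0}(0)>w$.

In particular, the threshold problem is RE-complete under many-one reductions.

*Proof.* Put $L=2MK$. Add vertices $v_0$ and $v_1$ to the core, with the following edges.

| Edge | From | To | Reward |
|---|---|---|---|
| start | $v_0$ | $v_1$ | $(2L,\ 2L)$ |
| wait | $v_1$ | $v_1$ | $(0,\ L)$ |
| grow | $v_1$ | $v_1$ | $(2L+e_r,\ L)$ |
| exit | $v_1$ | entry | $(L+e_r,\ 0)$ |

The game is proper. No play leaves the core, so everything proved about the core, including its constant $C$, remains valid. At the entry, budgets $(Lj,Lj)$ encode $m=Kj$.

*Suppose $\mathcal T$ halts.* By Claim 4.3, and since $K$ is a power of 5, $\mathsf{Halt}$ is true at $Kj^*$ for some $j^*\ge2$. Starting from $(v_0,0,0)$, Roxy maintains at $v_1$ an index $j\in\{2,\dots,j^*\}$ with
$$x\ge Lj\quad\text{and}\quad y\le Lj.$$
Initially $j=2$. She bids $L+e_r$, choosing *grow* if $j<j^*$ and *exit* if $j=j^*$. If she wins the round, then either the invariant holds for $j+1$ or Claim 4.6(A) applies.

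If Sam wins the round, he pays at least $L+1$. If he exits, then $x'-y'\ge L\ge C$ at the entry, where $\theta=1$, so Roxy wins by Corollary 3.4(c). If he takes either loop, his budget drops by at least one and hers does not drop. She then keeps the same $j$. This can happen only finitely often for each $j$, so Roxy wins.

*Suppose $\mathcal T$ does not halt.* Starting from $(v_0,w,0)$, Sam maintains at $v_1$ an index $j\ge2$ with
$$x\le Lj+w\quad\text{and}\quad y\ge Lj.$$
He bids $L$ and chooses *wait*, which preserves the invariant if he wins the round. If Roxy wins the round, she pays at least $L+e_r$. Then *wait* preserves the invariant, and *grow* establishes it for $j+1$. After *exit*, the same inequalities hold at the entry. Since $\mathsf{Halt}$ is false at $Kj$, Sam wins there by Claim 4.6(B). A play that never exits also avoids $t$.

Membership in RE is Observation 2.2. ∎

**Corollary 4.8.** Fix either tie-breaking rule.

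1. There are no constants $\alpha\ge1$, $\kappa\ge0$ for which an algorithm, given $\mathcal G$, a live $v$ and $y$, always outputs an integer $\tau$ with $th_v(y)/\alpha-\kappa\le\tau\le\alpha\,th_v(y)+\kappa$.
2. No computable function of the game and a configuration bounds the number of rounds that Roxy needs when she wins.

*Proof.* For (1), we may assume that $\alpha$ and $\kappa$ are integers. Take $w=2\alpha\kappa$. Then $\tau\le\kappa$ exactly when $\mathcal T$ halts. For (2), such a bound would decide the threshold problem by Observation 2.2. ∎

**Remark 4.9 (Where the argument of [10] fails).** Section 5 of [10] considers large budgets and a loop of flat vertices that increases both of them. It declares the loop suboptimal for Roxy when her share of the gain is at most the threshold ratio, and derives from this a ceiling on the budgets. Our *grow* loop is flat, has ratio $1/2$, and gives each player a net gain of $L$. Yet Roxy depends on it, because it changes the divisibility properties of the budgets.

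## 5 Computing thresholds

Call a cycle *relevant* if its vertices are live and different from $t$. In the games of Theorem 4.7, every relevant cycle in the core contains a vertex where some player has priority, and such a vertex is not flat. So all relevant cycles of flat vertices pass through $v_1$. We first show that in proper games without such cycles, the budget ceiling proposed in [10] does exist.

**Theorem 5.1 (No flat cycles).** Let $\mathcal G$ be proper, let $\beta_0>0$, and suppose every relevant cycle contains a vertex $u$ with $\beta(u)\ge\beta_0$. If Roxy wins from $(v,x_0,y_0)$, she wins within a number of rounds polynomial in $x_0,y_0,C$ and $1/\beta_0$. Consequently:

1. Thresholds of such games are computable in exponential time when a rational $\beta_0$ is given in binary.
2. The threshold problem is decidable for proper games in which no relevant cycle consists of flat vertices.

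*Proof.* In a first phase, Roxy plays so that the least number of rounds in which she can force $t$ decreases at every step. Thus no configuration repeats. The phase ends when the token reaches $t$, or when the configuration $(u,x,y)$ satisfies $x\ge\theta(u)y+C$. In the latter case she switches to Corollary 3.4(c).

Consider a round of the first phase, played from $(u,x,y)$. Then $u\neq t$ is live and $x<\theta(u)y+C$. We claim that Roxy's bid $b$ satisfies
$$b>\beta(u)y-2nC.\tag{3}$$
This is clear if $b\ge y$. Otherwise Sam could bid $b+1$ and move to $u^+$, and Roxy must still win afterwards. So $u^+$ is live, and $\theta(u^+)\ge\theta(u)\ge1/n$. Corollary 3.4(a) and Claim 3.2(3) give
$$y-b-1<\frac{x+R}{\theta(u^+)}+C<(1-\beta(u))\,y+n(C+R)+C.$$
Since $nR+1\le C$ and $n\ge2$, this implies (3).

Let $s_i$ be the sum of the budgets after $i$ rounds, and put $S=C+3n^2C/\beta_0$. In a round of the first phase we have $x+y<ny+C$. So if $x+y\ge S$ and $\beta(u)\ge\beta_0$, then (3) gives $b>nC\ge2nR$. Whoever wins that round pays at least $b$.

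Any $n$ consecutive rounds of the phase repeat a vertex, so one of them is played at a vertex with $\beta\ge\beta_0$. Their rewards total at most $2nR$. If all these rounds start with sum at least $S$, the sum therefore does not increase over them. If not, it ends at most $S+2nR$. Thus $s_{i+n}\le\max(s_i,S+2nR)$, and up to the end of the phase
$$s_i\le S':=\max(s_0,S)+2nR.$$
The first phase lasts at most $n(S'+1)^2$ rounds, and the second at most $n(S'+1)$.

For (1), we have $th_v(y)\le ny+C$ for live $v$, and $C$ is exponential in the input length. Apply Observation 2.2 to each candidate budget.

For (2), some $\beta_0=1/\ell$ satisfies the hypothesis. For a given $\ell$, the hypothesis is a first-order statement over the ordered field of reals, whose theory is decidable [11]. So a suitable $\ell$ can be found by search. ∎

We next turn to arbitrary games. Let $\mathcal G^N$ be the game $\mathcal G$ in which Roxy receives one extra coin after rounds $N,2N,3N,\dots$. Write $th^N_v(y)$ for its thresholds.

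**Theorem 5.2 (A slow extra income).** Given any reachability DPBGr, a live vertex $v$, and $y\ge0$, $N\ge1$ in binary, one can compute in exponential time an integer $\tau$ with
$$th^N_v(y)\le\tau\le th_v(y).$$

*Proof.* Put
$$\delta=\frac1{2NR},\qquad T=2N\big(y+nC+C(\delta)\big),\qquad H=T+n(y+RT+1).$$
We show that if Roxy wins $\mathcal G$ from $(v,x,y)$, then she wins $\mathcal G^N$ from there within $H$ rounds.

For $T$ rounds she follows a winning strategy for $\mathcal G$ and sets the extra coins aside. Suppose $t$ has not been reached, and let $(u,x',y')$ be the configuration without the extra coins. She wins $\mathcal G$ from it, so $u$ is live and $x'\ge\theta(u)y'-nC$ by Corollary 3.4(a). Also $y'\le y+RT$, so $\delta y'\le y+T/(2N)$. Her savings amount to
$$\frac TN=\frac T{2N}+y+nC+C(\delta)\ \ge\ \delta y'+nC+C(\delta).$$
Her actual budget is therefore at least $(\theta(u)+\delta)y'+C(\delta)$. By Corollary 3.4(b), she wins within $n(y'+1)$ further rounds.

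Let $\tau$ be the least budget with which she wins $\mathcal G^N$ within $H$ rounds. Then $th^N_v(y)\le\tau\le th_v(y)$, and $th_v(y)\le ny+C(1)$ by Corollary 3.4(b). Since $H\le(y+1)(nNR)^{O(n)}$, backward induction as in Observation 2.2 finds $\tau$ in exponential time. ∎

Finally, we show that for proper games, undecidability requires the game to be part of the input. The proof uses a standard non-uniform counting argument, of the kind behind Meyer's characterization of computable sequences [8].

**Theorem 5.3 (Fixed games).** For every proper DPBGr, the function $(v,y)\mapsto th_v(y)$ is computable.

*Proof.* For live $v$, let $U^H_v(y)$ be the least budget with which Roxy wins within $H$ rounds. For $H\ge n(y+1)$ it is finite and computable, and for large $H$ it equals $th_v(y)$. Put $U_v(y)=U_v^{n(y+1)}(y)$. By Corollary 3.4(a) and (c),
$$0\le U_v(y)-th_v(y)\le(n+1)C+1.$$
Hence the integers
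$$g(Y)=\sum_{v\text{ live}}\ \sum_{Y<z\le Y+R}\big(U_v(z)-th_v(z)\big)$$
are bounded. Let $g^*=\limsup_Y g(Y)$, and choose $Y_0$ such that $g(Y)\le g^*$ for all $Y\ge Y_0$. The algorithm has $g^*$ and $Y_0$ built in.

Define $g_H(Y)$ like $g(Y)$, with $U^H$ in place of $th$. Then $g_H(Y)\le g(Y)$, with equality for large $H$. Given $y$, search for $Y\ge\max(y,Y_0)$ and $H\ge n(Y+R+1)$ with $g_H(Y)=g^*$. Such a pair exists. For it we have $g_H(Y)=g(Y)$, so $th_v(z)=U^H_v(z)$ for all live $v$ and all $Y<z\le Y+R$.

Now stop a play as soon as one of the following happens:

- The token is at $t$ or at a dead vertex.
- Sam's budget exceeds $Y$. It is then at most $Y+R$, where the thresholds are known.
- Sam's budget is at most $Y$ and Roxy's is at least $nY+C$. She then wins by Corollary 3.4(c).

At every stop we know whether Roxy wins. She wins the original game exactly when she can force a stop from which she wins. Only finitely many configurations are not stops, so this is decidable. ∎

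## 6 Discussion

We have shown that, when ties always favor the same player, the threshold problem for reachability DPBGr is RE-complete. The intuition of [10] remains valid in a weaker form. Large budgets do behave like continuous ones, and in a proper game the two models can disagree only within a band of width $(n+1)C$. A flat loop, however, lets the play travel arbitrarily far inside that band. The problem becomes decidable for proper games without such loops, and any game can be solved in exponential time up to a slow extra income for Roxy.

We leave three questions open. Does undecidability persist under the advantage-based tie-breaking of [5], or under the other mechanisms studied in [6]? Does it persist with continuous bids and no normalization? Does Theorem 5.3 extend to games that are not proper?

## A Omitted Proofs

### Proof of Claim 3.2

Subtracting both sides of (1) from 1 shows that $\rho_s$ satisfies (1) as well. For either player, $\rho_\iota$ is $0$ on $F_\iota$, which is closed under successors, and is $1$ on vertices with no path to $F_\iota$. This gives the first statement. We now drop the index $\iota$.

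Write $\rho^\pm=\rho(v^\pm)$. If $\rho^-<1$, then (1) gives
$$\theta(v)=\frac{\rho^+}{1-\rho^-},\qquad\beta(v)=\frac{\rho^+-\rho^-}{1-\rho^-},\qquad1-\beta(v)=\frac{1-\rho^+}{1-\rho^-}.$$
These identities yield items 2 and 3 at $v$, and also $\theta(v)\le\theta(v^-)+1$. By induction on the distance to $F$, every vertex with a path to $F$ has $\rho^-<1$, and its $\theta$ is at most that distance. This proves items 1–3.

For item 4, consider the vertices reachable from $v$ by steps to successors of least $\theta$. Such steps do not increase $\theta$, so all these vertices have paths to $F$. Let $W$ consist of those among them with the smallest $\theta$. Each $u\in W$ has $\beta(u)=0$. So $u$ is flat, and all its successors lie in $W$. Thus $W$ is closed under successors and must meet $F$. A shortest path of the required kind is simple. ∎

### Proof of Claim 3.3

We drop the index $\iota$, and refer to player $\iota$ as "she" and to the opponent as "he". At a vertex $u$ with $\theta(u)<\infty$ and current budgets $x,y$, define the *surplus*
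$$D=x-(\theta(u)+\delta)\,y.$$
Note that $\theta(u)+\delta\le n$. Put $\lambda=3/\gamma\ge3$ and $z_j=nR\lambda^{j+1}$. Then $z_j\ge nR+1$, and
$$2\sum_{i<j}z_i\le3nR(\lambda^j-1)=\gamma z_j-3nR.\tag{4}$$

She plays in *attempts*, each starting with $D\ge C(\gamma)$. In an attempt she fixes a path as in Claim 3.2(4). At its step $j$, where $0\le j\le n-2$, she bids $\lceil\beta(u)y+z_j\rceil$ to continue along the path. The attempt ends when the goal is reached or he wins a round.

*If she wins step $j$,* the new surplus is at least
$$x-(\beta(u)y+z_j+1)-(\theta(u^-)+\delta)(y+R)\ \ge\ D-z_j-1-nR\ \ge\ D-2z_j.$$
By (4), $2\sum_{i\le j}z_i\le3nR\lambda^{n-1}\le C(\gamma)$. So $D\ge2z_j$ before step $j$. Since $\beta(u)\le\theta(u)$, each of her bids is affordable.

*If he wins step $j$,* then $\theta(u^+)<\infty$, since otherwise $\beta(u)=1$ and her bid exceeds $y$. He pays some $b$ with $\beta(u)y+z_j\le b\le y$, and moves to a vertex whose $\theta$ is at most $\theta(u^+)$. The new surplus is at least
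$$x-(\theta(u^+)+\delta)\big((1-\beta(u))y-z_j+R\big)\ \ge\ D+\gamma z_j-nR.$$
Here we used Claim 3.2(3) and $\theta(u^+)+\delta\ge\theta(u)+\delta\ge\gamma$. By (4), this gain covers her losses in steps $0,\dots,j-1$. The next attempt therefore also starts with $D\ge C(\gamma)$, at a vertex of finite $\theta$.

During an attempt that he interrupts, he collects at most $(n-1)R$ coins and pays more than $nR$. His budget thus drops by at least one. So he interrupts at most as many attempts as he had coins initially. Each attempt lasts fewer than $n$ rounds, which gives the stated bound. ∎

### Proof of Claim 4.3

Assume that $\mathcal T$ is deterministic, has a single two-way infinite tape, starts at cell $0$, and repeats its configuration once it halts. The *content* of a cell is its tape symbol, together with the state if the head is there. Let $\sqcup$ be the blank content, and let $\sigma_0$ be the initial content of cell $0$. A function $f$, computable from $\mathcal T$, gives the next content of a cell from the contents of its left neighbor, itself and its right neighbor.

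For $i,j\ge0$, let $A(i,j)$ be the content of cell $j-i-2$ at time $i$. Up to time $i$ the head has not gone left of cell $-i$. Hence:

- $A(i,j)=\sqcup$ for $j\le1$;
- $A(0,2)=\sigma_0$, and $A(0,j)=\sqcup$ for $j\ge3$;
- $A(i,j)=f\big(A(i-1,j-2),\,A(i-1,j-1),\,A(i-1,j)\big)$ for $i\ge1$, $j\ge2$.

Moreover, $\mathcal T$ halts exactly when some $A(i,j)$ contains the halting state.

Take one predicate for each content, a predicate $\mathsf{Halt}$, and the rules below. The tests that accompany calls are implicit.

| Head | Premises |
|---|---|
| $\sqcup$ | $9\nmid m$ |
| $\sigma_0$ | $2\nmid m$, $\ 9\mid m$, $\ 27\nmid m$ |
| $\sqcup$ | $2\nmid m$, $\ 27\mid m$ |
| $f(\sigma_1,\sigma_2,\sigma_3)$, for all contents $\sigma_1,\sigma_2,\sigma_3$ | $\sigma_1(m/18)$, $\ \sigma_2(m/6)$, $\ \sigma_3(m/2)$ |
| $\mathsf{Halt}$, for each $\sigma$ containing the halting state | $\sigma(m/2)$ |
| every predicate | $2\mid m$, $\ 2\nmid m$ |

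The rules in the last row are never true. They only ensure that every predicate is the head of a rule.

Let $m=2^i3^jm'$ with $m'$ coprime to 6. The tests in the first four rows select exactly the four cases in the description of $A$. By induction on $i$, a content $\sigma$ is therefore true at $m$ if and only if $A(i,j)=\sigma$. So $\mathsf{Halt}$ is true at $m$ if and only if $i\ge1$ and $A(i-1,j)$ contains the halting state. Both properties follow. ∎
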